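\documentclass[uspaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\QED}{\QEDopen}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On the number of representative plants needed for robust multi-model design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-model design replaces an uncertain plant by finitely many representatives. This paper justifies the replacement, under a pole margin, for strictly proper single-input single-output plants and proper linear time-invariant controllers. Every compact family of such plants contains $O(\eps^{-10})$ members such that any controller which places their closed-loop eigenvalues in $|z|<1-\eps$ Schur-stabilizes the whole family. The implied constant is absolute: it depends neither on the family nor on the orders of the plants and of the controller. A Helly-type theorem for simultaneous stabilization and a sample bound for random representatives hold under the same margin. For polytopes of plants explicit representatives are given, and about $\pi/(2\eps)$ are shown to be necessary already for one uncertain gain.
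\end{abstract}

\section{INTRODUCTION}
The set of all PID controllers which stabilize one plant can be assembled from convex polygons. This was derived from the Hermite-Biehler theorem, see \cite{datta}, and from singular frequencies, see \cite{ackkaes}. Bajcinca \cite{bajc} developed the second approach for discrete-time loops, with the eigenvalues confined to any circle $\Gamma$ centered on the real axis. He also observed that the slicing planes do not depend on the plant. A finite set of plants is therefore handled by intersecting polygons, and he suggests taking for this set a multi-model of a continuum, or Kharitonov polynomials, see also \cite{bajc2}. In the multi-model method the continuum itself is checked only after the design \cite{ackbook}. Two problems are thus left open: (A) whether finitely many representatives can guarantee stability of the continuum in advance, for all controllers at once, and how many are needed, and (B) where they should be placed.

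The classical finite tests require a special structure. Kharitonov's theorem \cite{khar} and the sixteen plant theorem \cite{barmish} concern continuous-time interval families, the latter with first order controllers, and the vertex test fails for Schur-stability \cite{bose}. The edge theorem \cite{edge} applies to polytopes, but leaves a continuum of plants to be tested. Nets in the gap metric, as used in \cite{anderson}, have a size which depends on the family. The a priori sample bounds of statistical learning \cite{vidya}, \cite{alamo} grow with the number of controller parameters and leave a set of small probability untested.

In this paper problem (A) is solved for every compact family of strictly proper single-input single-output plants. If the representatives are stabilized with a pole margin $\eps$, then $O(\eps^{-10})$ of them suffice for all proper controllers. The family need not be convex or connected, and its size, its dimension and the orders involved do not enter the bound. Since the controllers have unbounded order and gain, even the existence of a finite multi-model does not follow from the continuity of eigenvalues.

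Section~\ref{sec:basic} deduces this result, a Helly-type theorem and a sample bound from one fact: only boundedly many plants can be destabilized one at a time while all the others keep their margin. Sections~\ref{sec:units} and~\ref{sec:independent} prove this fact. Section~\ref{sec:grid} solves problem (B) for polytopes, with a constant which is sharp for one uncertain gain. The use of value distribution theory in simultaneous stabilization goes back to \cite{blondel}, \cite{bgmr}. Other borrowed ideas are credited where they appear.

\section{Problem definition}
A \emph{plant} is a pair $P=(A,B)$ of real polynomials with $B$ monic and $\deg A<\deg B$. A \emph{controller} is a pair $C=(X,Y)$ of real polynomials with $Y$ monic and $\deg X\le\deg Y$. They stand for the transfer functions $A/B$ and $X/Y$, and $\deg B$, $\deg Y$ are their orders. Coprimeness is not required. The closed-loop eigenvalues are the roots of the monic polynomial
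\begin{equation}\label{eq:char}
p=A(z)X(z)+B(z)Y(z).
\end{equation}
A family $\mathcal P$ of plants is called \emph{compact} if it is a finite union of compact sets, each in the coefficient space of plants of one order. Finite sets and interval plants are compact. So are plants of fixed order whose coefficients depend continuously on parameters in a compact set.

Let $\Gamma$ be a simple closed curve. The controller $C$ is said to \emph{$\Gamma$-stabilize} $P$ if all roots of (\ref{eq:char}) lie in the open region enclosed by $\Gamma$. Write $D_r=\{w:|w|<r\}$. Let $\Psi$ map $D_1$ conformally onto the exterior of $\Gamma$ in the Riemann sphere, with $\Psi(0)=\infty$. For $0<\eps<1$ define
\begin{equation}
\Gamma_\eps=\{\Psi(w):|w|=1-\eps\}.
\end{equation}
This curve surrounds $\Gamma$, and $(\Gamma_\eps)_{\eps'}=\Gamma_{\eps''}$ with $1-\eps''=(1-\eps)(1-\eps')$. If $\Gamma$ is a circle of radius $\rho$, then $\Gamma_\eps$ is the concentric circle of radius $\rho/(1-\eps)$.

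The task is to find a small subset of $\mathcal P$ whose $\Gamma$-stabilization, by whatever controller, implies the $\Gamma_\eps$-stabilization of all of $\mathcal P$ by that controller. Throughout, $a\lesssim b$ means that $a\le cb$ with an absolute constant $c$.

\section{Basic definitions and theorems}
\label{sec:basic}
The following two notions refer to a given pair $(\Gamma,\eps)$.

{\it
\begin{defn}
A set or list $S$ of plants covers the plant $P$ if every controller which $\Gamma$-stabilizes all members of $S$ also $\Gamma_\eps$-stabilizes $P$. A finite subset of $\mathcal P$ which covers every member of $\mathcal P$ is a complete multi-model of $\mathcal P$.
\end{defn}

\begin{defn}
A finite list of plants is independent if none of its entries is covered by the other entries.
\end{defn}

\begin{thm}\label{thm:indep}
There is an absolute constant $c_0\ge1$ such that, for all $\Gamma$ and $\eps$, an independent list has at most
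\begin{equation}
d(\eps)=c_0\,\eps^{-10}
\end{equation}
entries.
\end{thm}
}

The proof is given in Sections~\ref{sec:units} and~\ref{sec:independent}. In an arbitrary list, the entries which are not covered by all the others form an independent list. Theorem~\ref{thm:indep} therefore has the following form.
\begin{itemize}
\item[($*$)] In any finite list of plants, at most $d(\eps)$ entries are not covered by the other entries.
\end{itemize}
The next lemma applies to ($*$) the sampling step of Clarkson \cite{clarkson}.

{\it
\begin{lem}\label{lem:sample}
A set of $n$ plants has a complete multi-model with at most $2\sqrt{n\,d(\eps)}$ members.
\end{lem}
}

\emph{Proof.} Write $d=d(\eps)$. If $n\le d$, take the whole set. Otherwise let $k=\lfloor\sqrt{nd}\rfloor<n$, and draw $k+1$ plants at random without replacement. By ($*$) and symmetry, the last one is not covered by the first $k$ with probability at most $d/(k+1)$. Hence some $k$ plants leave at most $nd/(k+1)\le\sqrt{nd}$ plants uncovered. Add these to the $k$ plants.\hfill\QED

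The main result of the paper removes the dependence on $n$.

{\it
\begin{thm}\label{thm:main}
For all $\Gamma$ and $\eps$, every compact family of plants has a complete multi-model with at most
\begin{equation}
N(\eps)=\lfloor 2^{33}d(\eps)\rfloor=O(\eps^{-10})
\end{equation}
members.
\end{thm}
}

\emph{Proof.} Suppose first that $\mathcal P$ has $n$ members, and choose $m$ with $n^{2^{-m}}\le2$. Put $\Gamma^{(0)}=\Gamma$ and $\Gamma^{(i)}=(\Gamma^{(i-1)})_{\eps2^{-i}}$. Since $\prod_{i\le m}(1-\eps2^{-i})>1-\eps$, the curve $\Gamma^{(m)}$ lies inside $\Gamma_\eps$.

Let $S_m=\mathcal P$. For $i=m,\dots,1$, let $S_{i-1}$ be the complete multi-model of $S_i$ which Lemma~\ref{lem:sample} provides for the pair $(\Gamma^{(i-1)},\eps2^{-i})$. By induction on $i$, a controller which $\Gamma$-stabilizes $S_0$ also $\Gamma^{(i)}$-stabilizes $S_i$. Thus $S_0$ is a complete multi-model of $\mathcal P$. From $|S_{i-1}|^2\le4\cdot2^{10i}d(\eps)|S_i|$ it follows that
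\begin{equation}
|S_0|\le n^{2^{-m}}\prod_{i\ge1}\bigl(4\cdot2^{10i}d(\eps)\bigr)^{2^{-i}}\le2^{23}d(\eps).
\end{equation}

For a general compact $\mathcal P$, take finite subsets $\mathcal P_1\subset\mathcal P_2\subset\cdots$ with dense union. Each has a complete multi-model for $(\Gamma,\eps/2)$, which may be written, with repetitions, as a list of length $N(\eps)$. A subsequence of these lists converges to a list $S$ in $\mathcal P$. Let $C$ be a controller which $\Gamma$-stabilizes $S$. This is an open condition on the list, so $C$ also $\Gamma$-stabilizes all late lists of the subsequence. Hence it $\Gamma_{\eps/2}$-stabilizes every $\mathcal P_\nu$. By continuity, the eigenvalues for all plants in $\mathcal P$ lie on or inside $\Gamma_{\eps/2}$, and therefore inside $\Gamma_\eps$.\hfill\QED

Theorem~\ref{thm:main} is an existence statement. If a small fraction of the plants may stay uncovered, then the representatives can simply be drawn at random, and compactness is not needed. The argument is the one used for the star number in learning theory \cite{hanneke}.

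{\it
\begin{thm}\label{thm:random}
Let $P_1,\dots,P_n$ be drawn independently from a Borel probability measure $\mu$ on the set of plants. Let $V$ be the $\mu$-measure of the set of plants which they do not cover. Then
\begin{equation}\label{eq:random}
\mathrm E\,V\le\frac{d(\eps)}{n+1}.
\end{equation}
If $0<\alpha<1$ and $n\ge k\lceil2d(\eps)/\alpha\rceil$ for an integer $k\ge1$, then $V\le\alpha$ with probability at least $1-2^{-k}$.
\end{thm}
}

\emph{Proof.} Draw one more plant $P_{n+1}$. Then $\mathrm E\,V$ is the probability that $P_{n+1}$ is not covered by the others. This event is a countable union, over the orders of the plants and of the controller, of projections of locally closed sets, so it is Borel. Symmetry and ($*$) give (\ref{eq:random}). For the second claim, take $k$ disjoint blocks of $\lceil2d(\eps)/\alpha\rceil$ samples. By Markov's inequality, each block alone leaves measure more than $\alpha$ uncovered with probability at most $1/2$. The blocks are independent.\hfill\QED

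The exceptional set in Theorem~\ref{thm:random} is common to all controllers. Hence the order and the structure of the controller may be chosen after the samples are seen.

\subsection{Schur-stability}
Let $\mathcal K$ be any class of controllers. Denote by $\mathcal K_\rho(\mathcal P)$ the set of its members which place the eigenvalues for all plants in $\mathcal P$ in $|z|<\rho$. Take for $\Gamma$ the circle of radius $\rho=1-\eps$ about the origin. For compact $\mathcal P$, the multi-model $S$ of Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:sandwich}
\mathcal K_{1-\eps}(\mathcal P)\subset\mathcal K_{1-\eps}(S)\subset\mathcal K_1(\mathcal P),
\end{equation}
and $S$ does not depend on $\mathcal K$.

For PID and proper three-term controllers, the middle set is the one which \cite{bajc} builds from polygonal slices. By (\ref{eq:sandwich}) it contains only robust stabilizers of the continuum, and it contains all those with margin $\eps$. For an interval plant, $S$ is a discrete-time substitute for the Kharitonov plants. Its members depend on the intervals and need not be vertices, but their number is bounded independently of the order.

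\subsection{$\Gamma$-stability}
Theorem~\ref{thm:main} contains a statement of Helly type. \emph{If every subset of at most $N(\eps)$ plants of a compact family has a common $\Gamma$-stabilizer in a class $\mathcal K$, then the whole family has a common $\Gamma_\eps$-stabilizer in $\mathcal K$.} It suffices to apply the hypothesis to $S$.

Continuous-time loops with proper controllers are included as well. Let $\Gamma$ be a simple closed curve in the open left half-plane, such as one which specifies decay rate, damping and bandwidth. Then $\Gamma_\eps$ lies in this half-plane for some $\eps$ which depends only on $\Gamma$, and $N(\eps)$ representatives guarantee robust Hurwitz-stability.

\subsection{Example}
The hypotheses of Theorem~\ref{thm:main} cannot be omitted. Let $\Gamma$ be the circle $|z|=1-\eps$, and consider a delay with uncertain gain,
\begin{equation}\label{eq:gain}
A/B=t/z.
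\end{equation}
If $t$ ranges over $[0,\infty)$, then a small nonzero constant controller $\Gamma$-stabilizes any given finite set of these plants, but it does not Schur-stabilize all of them. Thus compactness cannot be dropped.

Next consider the static plants $A/B=t$, $1\le t\le2$, which are not strictly proper. Given finitely many of them, choose a different value $t_*\in[1,2]$ and the controller
\begin{displaymath}
\frac XY=-\frac{z+\delta(z-2)}{t_*z}.
\end{displaymath}
As $\delta\to0$, the root of (\ref{eq:char}) tends to $0$ for each $t\ne t_*$. For $t=t_*$ it stays at $z=2$. The need for the margin is shown in Section~\ref{sec:grid}.

\section{Sums of zero-free functions}
\label{sec:units}
Three plants and three controllers give nine characteristic polynomials, and the $3\times3$ matrix of these is singular. The six terms of its determinant satisfy relations of the form
\begin{equation}\label{eq:six}
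F_1+\dots+F_6=0,\qquad F_1F_2F_3=-F_4F_5F_6.
\end{equation}
This section shows that normalized zero-free solutions of (\ref{eq:six}) fall into pairs of comparable size. A statement of this kind, without a rate in $\eps$, can be derived from Cartan's theorem on vanishing sums of zero-free functions \cite{cartan}. The proof below supplies the rate. It follows the potential-theoretic method of Eremenko and Sodin \cite{eremenko}.

For zero-free holomorphic $F_1,\dots,F_6$ write
\begin{displaymath}
U=\max_i\log|F_i|,
\end{displaymath}
and let $\sigma$ be the Riesz measure of the subharmonic function $U$. The index sets $\{1,2,3\}$ and $\{4,5,6\}$ are called the two \emph{halves}.

{\it
\begin{lem}\label{lem:local}
For every $\Lambda\ge1$ there are $T_0,\gamma>0$ with the following property. Let $F_1,\dots,F_6$ be holomorphic and zero-free in $D_2$, and let them satisfy (\ref{eq:six}). Suppose that $T=\sigma(D_1)\ge T_0$ and $\sigma(D_2)\le\Lambda T$. Then there are two disjoint pairs $(i,k)$ of indices for which
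\begin{equation}\label{eq:pair}
|1+F_i/F_k|\le e^{-\gamma T}\quad\text{in }D_1.
\end{equation}
\end{lem}
}

\emph{Proof.} It suffices to show that every sequence of such systems with $T\to\infty$ has a subsequence along which (\ref{eq:pair}) holds, for two disjoint pairs, with a fixed $\gamma>0$. Subsequences are taken without further mention. A function which depends on the system is called \emph{small} on a set if, for some fixed $\gamma>0$ and all large $T$, its modulus there is at most $e^{-\gamma T}$.

By the Riesz decomposition, multiplication of all $F_i$ by one zero-free function achieves
\begin{displaymath}
U(w)=\int_{D_2}\log|w-\zeta|\,d\sigma(\zeta).
\end{displaymath}
The functions $U/T$ are then uniformly bounded above and bounded in $L^1(D_2)$. By Harnack's theorem, each $T^{-1}\log|F_i|$ converges locally uniformly to a limit $u_i$, which is harmonic or identically $-\infty$. Not all limits are $-\infty$. The Riesz measure of $\max_iu_i$ is the weak limit of $\sigma/T$, so it has mass at least $1$ on $\overline{D_1}$. Hence $\max_iu_i$ is not harmonic.

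Collect the indices with the same finite limit into a \emph{group} $I$, and denote this limit by $u_I$. The ratio of two functions from one group has modulus $e^{o(T)}$ on compact sets. Call $I$ \emph{dominant} if $u_I$ exceeds all other limits on some closed disc $E_I\subset D_2$. Distinct harmonic functions differ on a dense open set, so $\max_iu_i$ is the maximum over the dominant groups. There are therefore at least two dominant groups. Two observations are needed.

(a) If $I$ is dominant and $k\in I$, then $\sum_{i\in I}F_i/F_k$ is small on $E_I$, by the first relation in (\ref{eq:six}). In particular $|I|\ge2$.

(b) Let $i,k$ belong to one group. Suppose that $1+F_i/F_k$ is small on subsets of a fixed closed disc $E\subset D_2$ whose areas are bounded away from zero. Then it is small on every compact set $E'\subset D_2$. Indeed, choose $R<2$ with $E\cup E'\subset D_R$, and let $v=T^{-1}\log|1+F_i/F_k|$. The case $v\equiv-\infty$ is trivial. Otherwise $v\le\tau$ in $D_R$ for constants $0\le\tau\to0$. The function $\tau-v$ is nonnegative and superharmonic, and its integral over $E$ is bounded away from zero. By the weak Harnack inequality, so is its infimum over $E'$. This proves (b).

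Take two dominant groups with $|I|\ge|I'|$. If $|I|=2$, then (a) and (b) complete the proof. Otherwise $I\cup I'$ contains at least five indices. The second relation in (\ref{eq:six}) then shows that all limits are finite and that
\begin{equation}\label{eq:limits}
u_1+u_2+u_3=u_4+u_5+u_6.
\end{equation}
An index outside $I\cup I'$ would have the limit $\lambda u_I+(1-\lambda)u_{I'}$ with an integer $\lambda$. Dominance on $E_I$ gives $\lambda<1$, and dominance on $E_{I'}$ gives $\lambda>0$. Hence there is no such index. As $u_I\ne u_{I'}$, equation (\ref{eq:limits}) now forces each group to contain equally many indices from the two halves. After relabeling, $I=\{1,2,4,5\}$ and $I'=\{3,6\}$.

By (a) and (b), $1+F_3/F_6$ is small on compact sets. Moreover, (\ref{eq:six}) yields
\begin{multline*}
\Bigl(1+\frac{F_4}{F_1}\Bigr)\Bigl(1+\frac{F_5}{F_1}\Bigr)\\
=\frac{F_1+F_2+F_4+F_5}{F_1}-\frac{F_2}{F_1}\Bigl(1+\frac{F_3}{F_6}\Bigr).
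\end{multline*}
The right-hand side is small on $E_I$. Thus one factor on the left is small on at least half of $E_I$ by area, and (b) provides the second pair.\hfill\QED

{\it
\begin{lem}\label{lem:global}
Let $F_1,\dots,F_6$ be holomorphic and zero-free in $D_1$, and let them satisfy (\ref{eq:six}). Suppose that $F_i(0)=1$ for $i\le3$ and $F_i(0)=-1$ for $i\ge4$. For every $0<\eta<1$ there is a bijection $i\mapsto i'$ from the first half onto the second such that
\begin{equation}\label{eq:global}
\bigl|\log|F_i/F_{i'}|\bigr|\lesssim\eta^{-4}\quad\text{for }|w|\le1-\eta.
\end{equation}
\end{lem}
}

\emph{Proof.} By passing to $F_i(\lambda w)$ and letting $\lambda\uparrow1$, one may assume that the hypotheses hold in a neighborhood of $\overline{D_1}$. Let $\Delta(w)$ be the open disc with center $w$ and radius $(1-|w|)/4$. Put
\begin{displaymath}
\Theta=\sup_{|w|<1}(1-|w|)^{3/2}\sigma(\Delta(w))<\infty.
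\end{displaymath}

First, all ratios are estimated in terms of $\Theta$. The ring $\delta/2<1-|w|\le\delta$ is covered by $O(1/\delta)$ discs $\Delta(w)$ centered in it. Summation over dyadic $\delta$ gives $\sigma(D_t)\lesssim\Theta(1-t)^{-5/2}$.

For $1/2\le R<1$, let $H$ be the harmonic function in $D_R$ with boundary values $U$. Each function $H-\log|F_i|$ is harmonic and nonnegative, and it equals $H(0)$ at the origin. Harnack's inequality gives $H-U\ge H(0)/3$ on $|w|=R/2$. Averaging over this circle and using Jensen's formula,
\begin{displaymath}
\frac{H(0)}3\le\int_{R/2}^R\sigma(D_t)\frac{dt}t\lesssim\Theta(1-R)^{-3/2}.
\end{displaymath}
The function $\log|F_i/F_k|$ is the difference of two of the above nonnegative functions, so its mean modulus on $|w|=R$ is at most $2H(0)$. Let $f$ be any holomorphic logarithm of $-F_i/F_k$. The Schwarz integral formula with $R=(1+|w|)/2$ gives
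\begin{equation}\label{eq:growth}
|f(w)-f(0)|\lesssim\Theta(1-|w|)^{-5/2}.
\end{equation}
Let $c_1\ge1$ be a large absolute constant. If $\Theta\le c_1\eta^{-3/2}$, then (\ref{eq:growth}) proves (\ref{eq:global}) for every bijection.

Suppose now that $\Theta>c_1\eta^{-3/2}$. Choose $w_*$ such that
\begin{displaymath}
T=\sigma(\Delta(w_*))\ge\tfrac12\Theta\delta^{-3/2},\qquad\delta=1-|w_*|.
\end{displaymath}
The concentric disc of twice the radius is covered by a bounded number of discs $\Delta(w)$ with $1-|w|\ge\delta/2$. Its mass is therefore at most $\Lambda T$, with an absolute $\Lambda$. Since $T\ge c_1/2$, Lemma~\ref{lem:local} applies after an affine change of variable. It yields two disjoint pairs $(i,k)$, for each of which a logarithm $f$ of $-F_i/F_k$ satisfies
\begin{equation}\label{eq:tiny}
|f|\le2e^{-\gamma T}\le1\quad\text{in }\Delta(w_*).
\end{equation}

It remains to extend the bound $|f|\le1$ to $|w|\le1-\eta$. Put $R=1-\eta\delta/2$ and $s=\Theta\eta\delta^{-1/2}$. Then $s\ge c_1(\eta\delta)^{-1/2}$, whence $(\eta\delta)^{-1}\le s^2$ and $\Theta\le s^3$. By (\ref{eq:growth}) and (\ref{eq:tiny}), $|f|\le c_2s^8$ in $D_R$ with an absolute $c_2\ge2$. The Green function
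\begin{displaymath}
G(w)=\log\frac{|R^2-w\bar w_*|}{R|w-w_*|}
\end{displaymath}
is at most $\log18$ on the boundary of $\Delta(w_*)$. For $|w|\le1-\eta$,
\begin{displaymath}
2G\ge1-e^{-2G}=\frac{(R^2-|w|^2)(R^2-|w_*|^2)}{|R^2-w\bar w_*|^2}\gtrsim\eta\delta,
\end{displaymath}
and so $TG(w)\gtrsim s$. The maximum principle in $D_R\setminus\Delta(w_*)$ gives
\begin{displaymath}
\log|f(w)|\le\log(c_2s^8)-\gamma TG(w)/\log18.
\end{displaymath}
As $s\ge c_1$, the right-hand side is negative for $|w|\le1-\eta$ if $c_1$ is large enough. Together with (\ref{eq:tiny}), this shows $|f|\le1$ for $|w|\le1-\eta$.

Now $e^{f(0)}=\pm1$ and $|f(0)|\le1$, so $e^{f(0)}=1$. Thus each of the two pairs has one index in each half, and $|\log|F_i/F_k||\le1$ for both. By the second relation in (\ref{eq:six}), the remaining pair obeys the bound $2$.\hfill\QED

For a matrix $M(w)$ with zero-free entries in rows $j,k$ and columns $l,m$, define
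\begin{equation}\label{eq:bracket}
[jk|lm]=\max_{|w|\le1-\eta}\left|\log\left|\frac{M_{jl}M_{km}}{M_{jm}M_{kl}}\right|\right|.
\end{equation}
This quantity is symmetric and satisfies the triangle inequality in the pair of rows, and likewise in the pair of columns.

{\it
\begin{lem}\label{lem:three}
Let $0<\eta<1$ and $L=c_3\eta^{-4}$, where $c_3\ge1$ is a suitable absolute constant. Let $M$ be a $3\times3$ matrix of zero-free holomorphic functions in $D_1$, all equal to $1$ at the origin, with $\det M\equiv0$. Then $M$ has a close pair, that is, two rows or two columns such that all three quantities (\ref{eq:bracket}) formed with them are at most $L$.
\end{lem}
}

\emph{Proof.} Apply Lemma~\ref{lem:global} to the six signed terms of $\det M$, with the even permutations in the first half. The terms of either half multiply, up to sign, to the product of all entries, so (\ref{eq:six}) holds. Each of the three row exchanges and each of the three column exchanges defines a bijection from the even onto the odd permutations. These bijections are distinct, because no transposition commutes with a $3$-cycle. Hence they are all six bijections. For the exchange of two rows, the three ratios $F_i/F_{i'}$ are, up to sign and inversion, the three quotients in (\ref{eq:bracket}) formed with these rows. The same holds for columns.\hfill\QED

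\section{Independent plants}
\label{sec:independent}
This section proves Theorem~\ref{thm:indep}. Let $P_1,\dots,P_n$ be independent, with $n\ge6$. For each $l$ choose a controller $C_l$ which $\Gamma$-stabilizes all $P_j$ with $j\ne l$ and does not $\Gamma_\eps$-stabilize $P_l$. Put $\eta=\eps/3$.

Let $\kappa=\lim_{w\to0}w\Psi(w)$. If $P_j=(A_j,B_j)$ has order $\nu$, define
\begin{displaymath}
a_j=(w/\kappa)^\nu A_j(\Psi(w)),\quad b_j=(w/\kappa)^\nu B_j(\Psi(w)).
\end{displaymath}
Define $x_l,y_l$ from $C_l$ in the same way, using the order of $C_l$. These functions are holomorphic in $D_1$, with $a_j(0)=0$ and $b_j(0)=y_l(0)=1$. The matrix
\begin{equation}\label{eq:M}
M_{jl}=a_jx_l+b_jy_l
\end{equation}
has rank at most two, and all its entries equal $1$ at the origin. The entries off the diagonal have no zeros in $D_1$. Each $M_{jj}$ has a zero $w_j$ with $|w_j|\le1-3\eta$.

No bound on the entries is available, as orders and gains are arbitrary. The next two lemmas obtain such a bound for a large principal submatrix, after scaling its rows and columns.

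{\it
\begin{lem}\label{lem:block}
There are indices $\alpha\ne\beta$ and a set $J$ of at least $(n-5)/2$ other indices such that $[\alpha j|\beta l]\le2L$ for all distinct $j,l\in J$.
\end{lem}
}

\emph{Proof.} The claim is trivial if (\ref{eq:bracket}) is at most $2L$ for all choices of four distinct indices. So assume $[12|34]>2L$. For $j\ge5$, call row $j$ \emph{attached} to $\alpha\in\{1,2\}$ if $[\alpha j|34]\le L$. By the triangle inequality, a row is attached to at most one $\alpha$. Likewise, call column $l\ge5$ attached to $\beta\in\{3,4\}$ if $[12|\beta l]\le L$.

For distinct $j,l\ge5$, Lemma~\ref{lem:three} applies to the submatrix with rows $1,2,j$ and columns $3,4,l$. Neither rows $1,2$ nor columns $3,4$ are a close pair. Hence row $j$ or column $l$ is attached. Thus either all $n-4$ columns are attached, or at least $n-5$ rows are. The assertion is invariant under transposition, so one may assume that the rows in a set $J$ with $|J|\ge(n-5)/2$ are attached to $1$.

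Take distinct $j,l\in J$ and the same submatrix. Rows $2,j$ are not a close pair. If rows $1,j$ or columns $3,l$ are, then $[1j|3l]\le L$. Otherwise columns $4,l$ are, and
\begin{displaymath}
[1j|3l]\le[1j|34]+[1j|4l]\le2L.
\end{displaymath}
The lemma holds with $\alpha=1$ and $\beta=3$.\hfill\QED

For all $j,l\in J$, including $j=l$, it follows from (\ref{eq:M}) that
\begin{equation}\label{eq:Z}
Z_{jl}:=\frac{M_{jl}M_{\alpha\beta}}{M_{j\beta}M_{\alpha l}}=1+\phi_jq_l,
\end{equation}
where
\begin{displaymath}
\phi_j=\frac{a_jb_\alpha-a_\alpha b_j}{M_{j\beta}},\qquad
q_l=\frac{x_ly_\beta-x_\beta y_l}{M_{\alpha l}}.
\end{displaymath}
These functions are holomorphic in $D_1$, with $\phi_j(0)=0$ and $Z_{jj}(w_j)=0$. Put $K=1+e^{2L}$. Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:off}
|\phi_jq_l|\le K,\quad|Z_{jl}|\ge1/K\qquad(j\ne l,\ |w|\le1-\eta).
\end{equation}

{\it
\begin{lem}\label{lem:diag}
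For all but at most $1+4/\eta^2$ indices $j\in J$, the bound $|\phi_jq_j|\le K$ holds for $|w|\le1-2\eta$.
\end{lem}
}

\emph{Proof.} The functions $v_j=\log(|\phi_jq_j|/K)$ are subharmonic. Since $\phi_jq_j\cdot\phi_kq_k=\phi_jq_k\cdot\phi_kq_j$, the bound (\ref{eq:off}) gives $v_j+v_k\le0$ on the circle $|w|=1-\eta$ for $j\ne k$. At each point of this circle at most one $v_k$ is positive, and therefore
\begin{displaymath}
v_j\le v_j^+-\sum_{k\ne j}v_k^+
\end{displaymath}
on the circle. Let $\mu_k$ be the mean of $v_k^+$ over it. For $|w|\le1-2\eta$ the Poisson kernel lies between $\eta/2$ and $2/\eta$, so that
\begin{displaymath}
v_j(w)\le\frac2\eta\,\mu_j-\frac\eta2\sum_{k\ne j}\mu_k.
\end{displaymath}
If the left-hand side is positive for some such $w$, then $(1+4/\eta^2)\mu_j>\sum_{k\in J}\mu_k$. Fewer than $1+4/\eta^2$ indices can satisfy this.\hfill\QED

The last step approximates an identity matrix by a matrix of low rank, a device familiar from combinatorics \cite{alon}.

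\emph{Proof of Theorem~\ref{thm:indep}.} Remove from $J$ the exceptional indices of Lemma~\ref{lem:diag}, and call the remaining set $J'$. For $j,l\in J'$ let $\Phi_{jl}=Z_{jj}/Z_{jl}$, with $\Phi_{jj}\equiv1$. These functions are holomorphic in $D_1$ and bounded by $2K^2$ for $|w|\le1-2\eta$. The matrix with entries $\Phi_{jl}(w_j)$ is the identity.

Let $W_{jl}$ be the value at $w_j$ of the Taylor polynomial of $\Phi_{jl}$ about $0$ of degree less than $m$. Since $|w_j|/(1-2\eta)\le1-\eta$, Cauchy's estimates give
\begin{equation}\label{eq:approx}
|W_{jl}-\Phi_{jl}(w_j)|\le2K^2e^{-\eta m}/\eta.
\end{equation}
On the other hand, (\ref{eq:Z}) and $\phi_j(0)=0$ imply that, at the origin and also for $j=l$,
\begin{displaymath}
\Phi_{jl}=Z_{jj}\sum_{k=0}^{m-1}(-\phi_j)^kq_l^k+O(w^m).
\end{displaymath}
Hence $W_{jl}$ is a linear combination of the first $m$ Taylor coefficients of $q_l^0,\dots,q_l^{m-1}$, with weights which depend on $j$ but not on $l$. Consequently $\operatorname{rank}W\le m^2$.

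Since $\log K\lesssim\eta^{-4}$, an integer $m\lesssim\eta^{-5}$ can be chosen for which the right-hand side of (\ref{eq:approx}) is less than $1/(m^2+1)$. If $|J'|>m^2$, then $W$ has a principal submatrix of size $m^2+1$ which is strictly diagonally dominant, and thus nonsingular. This contradicts the rank bound. Therefore $|J'|\le m^2$, and
\begin{displaymath}
n\le2\bigl(m^2+1+4/\eta^2\bigr)+5\lesssim\eps^{-10}.
\end{displaymath}
\hfill\QED

\section{Gridding of polytopic families}
\label{sec:grid}
This section turns to problem (B). Let $\mathcal P$ be a polytope in the coefficient space of plants of one order. Parameterize each edge affinely by $t\in[-1,1]$. For $m\ge2$, the \emph{Chebyshev multi-model} consists of the plants with
\begin{equation}\label{eq:nodes}
t=t_k=\cos(k\pi/m),\qquad k=0,\dots,m,
\end{equation}
on all edges. Define
\begin{equation}
\theta_m=\tan\Bigl(\frac\pi4-\frac\pi{4m}\Bigr).
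\end{equation}
The proof of the next theorem applies Schwarz's lemma as in the gain margin problem \cite{kt}, with a punctured sphere in place of the slit one.

{\it
\begin{thm}\label{thm:cheb}
Let $m\ge2$.

(i) If a controller places all eigenvalues for the Chebyshev multi-model in $|z|<\rho$, then it places all eigenvalues for $\mathcal P$ in $|z|<\rho/\theta_m$.

(ii) Let $\theta_m<\rho<1$, and let any $m+1$ plants of the family (\ref{eq:gain}) with $-1\le t\le1$ be given. Then some controller places their eigenvalues in $|z|<\rho$ and fails to Schur-stabilize this family.
\end{thm}
}

\emph{Proof.} For real nodes $t_0>\dots>t_m$, let $\xi$ be the universal covering map from $D_1$ onto the sphere punctured at the nodes. Normalize it so that $\xi(0)=\infty$ and $\xi$ commutes with conjugation. Conjugation is a hyperbolic isometry of the punctured sphere, so the real arcs between the nodes are geodesics. One of the two half-planes therefore lifts to an ideal polygon in the upper half-disc, with the diameter $(-1,1)$ as a side. Its other $m$ sides are mapped onto the intervals $(t_k,t_{k-1})$. They subtend angles $\omega_k$ at the origin, with $\sum_k\omega_k=\pi$, and their Euclidean distances from the origin are
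\begin{equation}\label{eq:dist}
\tan\Bigl(\frac\pi4-\frac{\omega_k}4\Bigr).
\end{equation}
The polygon, its mirror image and the diameter form a domain $\Pi$, which $\xi$ maps onto the complement of $[t_m,t_0]$.

For the nodes (\ref{eq:nodes}) all $\omega_k$ equal $\pi/m$. To see this, let $\chi$ map the regular ideal polygon with vertices $e^{\mathrm ik\pi/m}$, $0\le k<2m$, conformally onto $D_1$, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry $\chi$ fixes the vertices. Then $(\chi+1/\chi)/2$ maps the upper half of this polygon onto a half-plane, and its vertices onto the nodes. Repeated Schwarz reflection extends this map to the covering $\xi$. In this case $\Pi$ contains $D_{\theta_m}$.

(i) Along an edge, the characteristic polynomial is $p_t=p_0+tg$ with $\deg g<\deg p_0$. One may assume $g\not\equiv0$. Choose $\rho'<\rho$ such that the roots of all $p_{t_k}$ still lie in $|z|<\rho'$. The common roots of $p_0$ and $g$ are among them. The meromorphic function
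\begin{displaymath}
f(w)=-p_0(\rho'/w)/g(\rho'/w)
\end{displaymath}
omits the nodes in $D_1$, and $f(0)=\infty$. Hence $f=\xi\circ\tilde f$, where $\tilde f$ is a holomorphic self-map of $D_1$ which fixes $0$. By Schwarz's lemma $\tilde f(D_{\theta_m})\subset\Pi$, so $f$ omits $[-1,1]$ in $D_{\theta_m}$. Thus the roots of all $p_t$ lie in $|z|\le\rho'/\theta_m$.

The edge theorem \cite{edge} states that the roots of a polytope of real monic polynomials of one degree lie in a simply connected domain whenever the roots for its edges do. The map from plants to polynomials (\ref{eq:char}) is affine, and every edge of the image of $\mathcal P$ is covered by images of edges of $\mathcal P$. This proves (i).

(ii) For arbitrary nodes, some $\omega_k$ is at least $\pi/m$. By (\ref{eq:dist}) there is a point $w_0$ with $|w_0|\le\theta_m$ such that $t_*=\xi(w_0)$ lies strictly between two nodes. Choose $\lambda$ with $\theta_m/\rho<\lambda<1$. The function $1/(\xi(\lambda w)-t_0)$ is holomorphic near $\overline{D_1}$, has real Taylor coefficients and vanishes at $0$. It omits the values $1/(t_k-t_0)$, $k\ge1$, in $\overline{D_1}$, and it takes the value $1/(t_*-t_0)$ in $D_\rho$. By uniform convergence and Hurwitz's theorem, its Taylor polynomial $h$ of a large degree $\nu$ has the same properties. The controller
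\begin{displaymath}
X=-z^{\nu+1}h(\rho/z),\qquad Y=z^\nu\bigl(1+t_0h(\rho/z)\bigr)
\end{displaymath}
yields the characteristic polynomial
\begin{displaymath}
tX+zY=z^{\nu+1}\bigl(1-(t-t_0)h(\rho/z)\bigr).
\end{displaymath}
At the nodes it has no root with $|z|\ge\rho$. At $t=t_*$ it has a root with $|z|>1$.\hfill\QED

\subsection{Example: (cont.)}
Since $\theta_2=\sqrt2-1$, a polytope of plants is Schur-stabilized as soon as the eigenvalues for its vertices and its edge midpoints lie in $|z|<\sqrt2-1$. For the circle $|z|=0.9$, sixteen plants per edge suffice. Both statements hold for all orders of the plants and of the controller.

Return to the family (\ref{eq:gain}) with $-1\le t\le1$. Let $\Gamma$ be the circle about the origin of radius $\rho=1-\eps>\sqrt2-1$. By Theorem~\ref{thm:cheb}, a complete multi-model with $m+1$ members exists if and only if $\theta_m\ge\rho$. The smallest one thus has exactly
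\begin{equation}\label{eq:exact}
1+\left\lceil\frac{\pi}{\pi-4\arctan\rho}\right\rceil
\end{equation}
members, and this number is asymptotic to $\pi/(2\eps)$ as $\eps\to0$. In particular, no finite set of representatives works for all controllers if the margin is dropped.

\section{Conclusion}
For compact families of strictly proper single-input single-output plants, a design with pole margin $\eps$ on suitably chosen representatives guarantees stability of the whole family. The same representatives serve for all proper controllers, and their number is bounded in terms of $\eps$ alone. The polygonal slices of \cite{bajc} therefore describe the robust PID controllers of a continuum up to the margin in (\ref{eq:sandwich}). In the worst case, the number of representatives grows at least like $\pi/(2\eps)$ and at most like $\eps^{-10}$. The exponent has not been optimized, and the constant $c_0$ has not been computed, since Lemma~\ref{lem:local} rests on a compactness argument. The exact order of growth, an explicit complete multi-model for families other than polytopes, and the multivariable case remain open.

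\begin{thebibliography}{99}
\bibitem{datta} A.~Datta, M.-T.~Ho and S.~P.~Bhattacharyya, \emph{Structure and Synthesis of PID Controllers}, Springer, 2000.
\bibitem{ackkaes} J.~Ackermann and D.~Kaesbauer, Stable polyhedra in parameter space, \emph{Automatica}, vol.~39, 2003.
\bibitem{bajc} N.~Bajcinca, On computation of the total set of robust discrete-time PID controllers, \emph{Proc. European Control Conference}, 2007; arXiv:1303.0388.
\bibitem{bajc2} N.~Bajcinca, Methods for robust PID control, arXiv:1303.0425, 2013.
\bibitem{ackbook} J.~Ackermann et al., \emph{Robust Control: The Parameter Space Approach}, 2nd ed., Springer, 2002.
\bibitem{khar} V.~L.~Kharitonov, Asymptotic stability of an equilibrium position of a family of systems of linear differential equations, \emph{Differentsial'nye Uravneniya}, vol.~14, 1978.
\bibitem{barmish} B.~R.~Barmish, C.~V.~Hollot, F.~J.~Kraus and R.~Tempo, Extreme point results for robust stabilization of interval plants with first order compensators, \emph{IEEE Trans. Automat. Control}, vol.~37, 1992.
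\bibitem{bose} N.~K.~Bose and E.~Zeheb, Kharitonov's theorem and stability test of multidimensional digital filters, \emph{IEE Proceedings G}, vol.~133, 1986.
\bibitem{edge} A.~C.~Bartlett, C.~V.~Hollot and Huang Lin, Root locations of an entire polytope of polynomials: it suffices to check the edges, \emph{Math. Control Signals Systems}, vol.~1, 1988.
\bibitem{anderson} B.~D.~O.~Anderson, T.~S.~Brinsmead, F.~De~Bruyne, J.~Hespanha, D.~Liberzon and A.~S.~Morse, Multiple model adaptive control, Part~1: Finite controller coverings, \emph{Int. J. Robust Nonlinear Control}, vol.~10, 2000.
\bibitem{vidya} M.~Vidyasagar, Randomized algorithms for robust controller synthesis using statistical learning theory, \emph{Automatica}, vol.~37, 2001.
\bibitem{alamo} T.~Alamo, R.~Tempo and E.~F.~Camacho, Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems, \emph{IEEE Trans. Automat. Control}, vol.~54, 2009.
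\bibitem{blondel} V.~Blondel, \emph{Simultaneous Stabilization of Linear Systems}, Springer, 1994.
\bibitem{bgmr} V.~Blondel, M.~Gevers, R.~Mortini and R.~Rupp, Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice, \emph{SIAM J. Control Optim.}, vol.~32, 1994.
\bibitem{clarkson} K.~L.~Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, \emph{J. ACM}, vol.~42, 1995.
\bibitem{hanneke} S.~Hanneke, Refined error bounds for several learning algorithms, \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{cartan} H.~Cartan, Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications, \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~45, 1928.
\bibitem{eremenko} A.~Eremenko and M.~Sodin, The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory, \emph{St. Petersburg Math. J.}, vol.~3, 1992.
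\bibitem{alon} N.~Alon, Perturbed identity matrices have high rank: proof and applications, \emph{Combin. Probab. Comput.}, vol.~18, 2009.
\bibitem{kt} P.~P.~Khargonekar and A.~Tannenbaum, Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty, \emph{IEEE Trans. Automat. Control}, vol.~30, 1985.
\end{thebibliography}

\end{document}
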